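\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\x}{\vec{x}}
\newcommand{\s}{\vec{s}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\const}{\mathrm{const}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Maximum Likelihood Trilateration Has Finitely Many Solutions up to Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trilateration in squared distances is an eigenvalue problem, but it can have a whole circle or sphere of solutions even when the senders span the space. We ask whether the likelihood that it approximates can do the same, and prove that it cannot. In every dimension, for every set of spanning senders and all positive measurements, there are only finitely many maximum likelihood solutions. This holds for independent Gaussian range noise, for arbitrarily correlated log-normal signal strength noise, and for any combination of the two. If the senders do not span the space, the result holds up to the isometries that fix them. In the plane, and under simple conditions on the senders alone in higher dimensions, it extends to all stationary points. Finally, we show that the assumptions are needed: an arbitrarily weak correlation between range errors can produce a closed hypersurface of solutions.
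\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{ositioning} systems often locate a receiver $\x\in\RR^n$ from measured distances $d_j$ to known senders $\s_1,\dotsc,\s_m$. This is called \emph{trilateration}, and the distances typically come from Time Of Arrival (TOA) or Received Signal Strength (RSS). For TOA with independent Gaussian errors of variance $1/p_j$, the Maximum Likelihood (ML) solutions are the global minimizers of
\begin{equation}\label{eq:ml}
\sum_{j=1}^m p_j(\|\x-\s_j\|-d_j)^2 .
\end{equation}
Since this cost is hard to minimize, it is often replaced by
\begin{equation}\label{eq:sq}
\sum_{j=1}^m w_j(\|\x-\s_j\|^2-d_j^2)^2 ,
\end{equation}
which can be minimized globally \cite{bsl}. Larsson, Larsson, \AA str\"om, and Oskarsson \cite{llao} derived weights $w_j$ for both TOA and RSS, reduced \eqref{eq:sq} to an eigenvalue problem, and studied its degenerate cases.

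Some degenerate cases are forced by symmetry. If the senders are collinear in 3D, any solution can be rotated about their line. However, \cite[Fig.~3]{llao} shows a case of another kind. With four senders at the corners of a square, \eqref{eq:sq} has a circle of solutions, while \eqref{eq:ml} has four. This suggests a question: \emph{can the likelihood itself have infinitely many solutions when the senders span the space, or is such a continuum always created by the approximation?}

Degenerate cases occur for special measurements, so finiteness results for generic data, such as those for the Euclidean distance degree \cite{edd}, do not decide this. The closest result we know of is due to Pun and So \cite{punso}, who bound the number of stationary points of the TOA cost under an assumption on the measurement noise. They also point out that earlier work had simply assumed the stationary points to be isolated. The algebraic geometry of the range model with two or three senders is described in \cite{cnras}, and the solution sets of exact pseudorange equations in \cite{bk}.

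We answer the question for all positive measurements, and make three contributions. First, Theorem~\ref{thm:main} shows that the ML solutions are finite in number up to the forced symmetry, for TOA, RSS, and their combination. For TOA, Theorem~\ref{thm:toa} classifies the solution sets and bounds their size. Second, Theorem~\ref{thm:all} extends finiteness to all stationary points, unconditionally in the plane and under conditions on the senders in higher dimensions. Third, Section~\ref{sec:examples} shows that finiteness fails for correlated range noise and for vanishing ranges.

The proofs build on two recent lines of work. Enciso and Peralta-Salas \cite{eps} proved that point charges of one sign in $\RR^3$ have finitely many equilibria. They use an associated complex curve to rule out curves of equilibria on which a certain sum of coefficients is nonzero, and then apply B\'ezout's theorem. Sections~\ref{sec:curves} and \ref{sec:global} follow this plan. The new difficulty is that, for trilateration, complex curves of this kind do exist (Section~\ref{sec:ptolemy}), so we must show that they avoid the points of interest. For RSS, the cost is not algebraic, and we use a transcendence theorem of Ax \cite{ax}. That theorem has been used to prove finiteness for the stationary points of Gaussian mixtures \cite{ar,okuno}, an idea that \cite{okuno} attributes to Wang.

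\section{The Likelihood Cost Function}

Let the senders be distinct and write $\rho_j(\x)=\|\x-\s_j\|$. Let $T$ and $R$ index the senders with a TOA and an RSS measurement, respectively, where $T\cup R=\{1,\dotsc,m\}$. The two sets may overlap, and either may be empty. We study the cost $h_0=h_T+h_R$, where
\begin{equation}\label{eq:cost}
h_T=\sum_{j\in T}p_j(\rho_j-d_j)^2,\qquad h_R=\bl^T\vec{P}\bl ,
\end{equation}
and $\bl$ has elements $\ell_j=\log(\rho_j/\tilde d_j)$ for $j\in R$. We assume that $p_j,d_j,\tilde d_j>0$ and that $\vec{P}$ is symmetric and positive definite.

The term $h_R$ is the ML cost of the log-distance path loss model with jointly Gaussian noise. Here, $\tilde d_j$ is the distance inferred from the signal strength, and the path loss exponents are absorbed in $\vec{P}$. Thus, \eqref{eq:cost} covers both noise models of \cite{llao} and their combination. We set $h_0(\s_j)=+\infty$ for $j\in R$. Then $h_0$ is continuous with values in $[0,\infty]$ and tends to infinity with $\|\x\|$, so it has a global minimizer.

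\subsection{Trivial Degenerate Cases}

Let $\A$ be the affine hull of the senders. Two points have the same distances to all senders exactly when they have the same orthogonal projection onto $\A$ and the same distance to $\A$. We call a class of such points an \emph{orbit}, since it is an orbit of the isometries that fix the senders.

Each point of $\A$ is an orbit by itself, and every other orbit is a sphere of dimension $n-1-\dim\A$. In particular, the orbits are finite if $\dim\A\ge n-1$. The minimizers of any cost that depends only on the distances form a union of orbits, and our task is to show that this union is finite.

\subsection{Stationary Points}

A \emph{stationary point} is a point, other than a sender, at which $\nabla h_0=\vec0$. Set $a_j=p_jd_j$ for $j\in T$ and $a_j=p_j=0$ otherwise. Differentiation gives the stationarity condition
\begin{equation}\label{eq:stat}
\sum_{j=1}^m c_j(\x-\s_j)=\vec0,\qquad c_j=\alpha_j-\frac{a_j}{\rho_j},
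\end{equation}
where $\alpha_j=p_j+(\vec{P}\bl)_j/\rho_j^2$ for $j\in R$ and $\alpha_j=p_j$ otherwise. Note that the $\alpha_j$ depend only on the \emph{RSS distances} $\rho_j$, $j\in R$. We also define
\begin{equation}
\mu=\sum_{j=1}^m c_j .
\end{equation}
Then \eqref{eq:stat} reads $\mu\x=\sum_jc_j\s_j$, so a stationary point with $\mu\ne0$ lies in $\A$.

We need two elementary facts. For TOA, the first is known from \cite{btc}. Let $h_S=\min_j h_0(\s_j)$, which may be infinite.

\begin{proposition}\label{prop:sender}
Every global minimizer of $h_0$ is a stationary point with $h_0<h_S$.
\end{proposition}
\begin{proof}
It suffices to show that no sender $\s_k$ is a minimizer. This is clear if $k\in R$. Otherwise, $a_k>0$ and $h_0+2a_k\rho_k$ is smooth near $\s_k$. For a unit vector $\vec u$ and small $t>0$, the mean of the two values $h_0(\s_k\pm t\vec u)$ is then $h_0(\s_k)-2a_kt+O(t^2)$, which is less than $h_0(\s_k)$.
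\end{proof}

\begin{proposition}\label{prop:muzero}
Let $\x$ be a stationary point with $\mu=0$. Among the points with the same RSS distances as $\x$, the minimizers of $h_0$ are exactly the orbit of $\x$. Hence, the stationary points with $\mu=0$ and given RSS distances form at most one orbit.
\end{proposition}
\begin{proof}
Let $\x'$ have distances $\rho_j'$, with $\rho_j'=\rho_j$ for $j\in R$. Unprimed quantities are evaluated at $\x$. Since $\alpha_j=p_j$ for $j\notin R$,
\begin{align*}
h_0(\x')-h_0(\x)
&=\sum_j\big[\alpha_j(\rho_j'^2-\rho_j^2)-2a_j(\rho_j'-\rho_j)\big]\\
&=\sum_j c_j(\rho_j'^2-\rho_j^2)+\sum_j\frac{a_j}{\rho_j}(\rho_j'-\rho_j)^2 .
\end{align*}
By \eqref{eq:stat}, the first sum on the last line equals $\mu\|\x'-\x\|^2=0$. The second is nonnegative, and it vanishes exactly when $\rho_j'=\rho_j$ for all $j\in T$.
\end{proof}

\section{Finiteness of the Solution Set}

We first show that the RSS distances take finitely many values at stationary points. Once they are fixed, \eqref{eq:stat} is algebraic, and we can study its complex solutions.

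\subsection{Fixing the RSS Distances}

We use two published results. The first is that a subset of $\RR^n$ defined by a first-order formula in real polynomials and the exponential function is a finite union of connected real analytic submanifolds \cite{vddm}.

The second is the following case of Ax's theorem \cite[Theorem~3]{ax}. Let $f_1,\dotsc,f_k$, $k\ge1$, be real analytic functions on an interval that are linearly independent over $\mathbb{Q}$ modulo constants. Then the field $\RR(f_1,\dotsc,f_k,e^{f_1},\dotsc,e^{f_k})$ has transcendence degree at least $k+1$ over $\RR$.

\begin{proposition}\label{prop:rss}
The RSS distances take only finitely many values on the set of stationary points.
\end{proposition}
\begin{proof}
By the first result, it suffices to show that they are constant along every real analytic arc of stationary points. Regard $\x$, $\rho_j$, and $\ell_j$ as functions on such an arc, and let $E$ be the field that they generate over $\RR$.

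Suppose that some $\ell_j$ is nonconstant. After reindexing, let $\ell_1,\dotsc,\ell_k$, $k\ge1$, be a maximal subset that is linearly independent over $\mathbb{Q}$ modulo constants. Then
\begin{equation}\label{eq:K}
\bl=\vec{K}(\ell_1,\dotsc,\ell_k)^T+\const
\end{equation}
for a rational matrix $\vec K$ of rank $k$. Put $\vec y=2\vec K^T\vec P\bl$. Since $\vec K^T\vec P\vec K$ is invertible, $y_1,\dotsc,y_k$ generate the same field over $\RR$ as $\ell_1,\dotsc,\ell_k$.

Let $\partial$ be any derivation of $E$ that vanishes on $\RR$. It need not respect logarithms, but it does respect algebraic relations. In particular, $\rho_j\,\partial\rho_j=(\x-\s_j)^T\partial\x$. Clearing denominators in \eqref{eq:K} and exponentiating gives monomial relations between the RSS distances, so also
\[
\frac{\partial\rho_j}{\rho_j}=\sum_{i=1}^kK_{ji}\frac{\partial\rho_i}{\rho_i},\qquad j\in R.
\]
Multiplying \eqref{eq:stat} by $2\,\partial\x^T$ therefore yields
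\begin{equation}\label{eq:oneform}
\partial h_T+\sum_{i=1}^k y_i\frac{\partial\rho_i}{\rho_i}=0 .
\end{equation}

By Ax's theorem, some $k+1$ of the $2k$ elements $y_1,\dotsc,y_k,\rho_1,\dotsc,\rho_k$ are algebraically independent. Complete them to a transcendence basis of $E$. The partial derivatives with respect to these $k+1$ elements extend uniquely to commuting derivations of $E$. For two of them, $\partial$ and $\partial'$, apply each to the equation \eqref{eq:oneform} of the other and subtract. This gives
\[
\sum_{i=1}^k\frac{\partial'y_i\,\partial\rho_i-\partial y_i\,\partial'\rho_i}{\rho_i}=0 .
\]
Thus, the $k+1$ vectors $(\partial y_1,\dotsc,\partial y_k,\partial\rho_1,\dotsc,\partial\rho_k)$ span a subspace of $E^{2k}$ on which a nondegenerate alternating form vanishes. Such a subspace has dimension at most $k$. But the vectors are linearly independent, since $k+1$ of their coordinates form an identity matrix. This is a contradiction.
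\end{proof}

For pure RSS, this already answers our question. The rest of the section deals with the TOA terms.

\subsection{Curves of Complex Stationary Points}
\label{sec:curves}

Fix positive values $\rho_j^*$ for the RSS distances, so that the $\alpha_j$ become real constants. Let $V$ be the set of $(\x,\rho_1,\dotsc,\rho_m)\in\CC^n\times(\CC\setminus\{0\})^m$ that satisfy \eqref{eq:stat}, the conditions $\rho_j=\rho_j^*$ for $j\in R$, and
\begin{equation}\label{eq:rho}
\rho_j^2=(\x-\s_j)^T(\x-\s_j),\qquad j=1,\dotsc,m.
\end{equation}
There is no complex conjugation in \eqref{eq:rho}, so $V$ is an algebraic variety. Each stationary point with the chosen RSS distances gives a point of $V$.

Consider an irreducible algebraic curve in $V$ on which $\mu$ is not identically zero. Its smooth projective model is a compact connected Riemann surface $\mathcal C$, which we call a \emph{stationary curve}. The functions $\x$, $\rho_j$, $c_j$, and $\mu$ are meromorphic on $\mathcal C$, and so is $h_T$, regarded as a polynomial in the $\rho_j$. The function $\x$ is nonconstant, since it determines each $\rho_j$ up to sign. In contrast, $h_T$ is constant, since $(\alpha_j-p_j)\,\mathrm d\rho_j=0$ for all $j$ and hence
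\begin{equation}\label{eq:hconst}
\mathrm dh_T=2\sum_jc_j\rho_j\,\mathrm d\rho_j=2\sum_jc_j(\x-\s_j)^T\mathrm d\x=0 .
\end{equation}

We call a function \emph{regular} at $Q\in\mathcal C$ if it has no pole there. Let $J(Q)=\{j:\rho_j(Q)=0\}$, so that $c_j$ is regular at $Q$ for all $j\notin J(Q)$. At a pole of $\x$ of order $N$, we write
\begin{equation}\label{eq:pole}
\x=t^{-N}(\vec z+O(t)),\qquad \vec z\in\CC^n\setminus\{\vec 0\},
\end{equation}
in a local coordinate $t$.

\begin{proposition}\label{prop:curve}
On a stationary curve, the following hold.
\begin{enumerate}
\item[(a)] At a pole of $\x$ of order $N$, $\mu$ vanishes to order at least $N$.
\item[(b)] If $\mu$ has a pole at $Q$, then $\x(Q)$ is a sender.
\item[(c)] There is a point $Q$ such that $\x(Q)$ is a sender.
\end{enumerate}
\end{proposition}
\begin{proof}
For any constant vectors $\vec u,\vec v\in\CC^n$, \eqref{eq:stat} gives
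\begin{equation}\label{eq:test}
\mu\,\vec v^T(\x-\vec u)=\sum_jc_j\,\vec v^T(\s_j-\vec u).
\end{equation}
The right side is regular at $Q$ provided that
\begin{equation}\label{eq:kill}
\vec v^T(\s_j-\vec u)=0\quad\text{for all } j\in J(Q).
\end{equation}

(a) Let $Q$ be a pole of $\x$. For $j,k\in J(Q)$, the function $\rho_j^2-\rho_k^2=-2(\s_j-\s_k)^T\x+\const$ vanishes at $Q$, so $\vec z^T(\s_j-\s_k)=0$. The senders are real, so the same holds for the conjugate $\bar{\vec z}$. Thus, \eqref{eq:kill} holds with $\vec v=\bar{\vec z}$ and $\vec u=\s_k$ for any $k\in J(Q)$, or with $\vec u=\vec0$ if $J(Q)$ is empty. Since $\bar{\vec z}^T\vec z>0$, the factor $\vec v^T(\x-\vec u)$ in \eqref{eq:test} has a pole of order exactly $N$, and (a) follows.

(b) By (a), $\x$ is regular at $Q$. Write $\x(Q)=\vec u+\mathrm i\vec v$ with $\vec u,\vec v$ real. For $j\in J(Q)$, the imaginary part of \eqref{eq:rho} at $Q$ gives \eqref{eq:kill}. The factor $\vec v^T(\x-\vec u)$ takes the value $\mathrm i\|\vec v\|^2$ at $Q$, so $\mu$ can have a pole only if $\vec v=\vec0$. A pole also requires $\rho_k(Q)=0$ for some $k$. As $\x(Q)$ is real, this means $\x(Q)=\s_k$.

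(c) The nonconstant function $\x$ has a pole, so $\mu$ has a zero by (a). Since $\mu$ is not identically zero, it also has a pole, and (b) applies.
\end{proof}

\subsection{The Global Minimizers}
\label{sec:global}

A stationary curve carries a constant cost all the way to a sender. Some of the distances may arrive there with the wrong sign, but a wrong sign can only increase the cost. This gives the main result.

\begin{theorem}\label{thm:main}
The stationary points with $h_0<h_S$ form finitely many orbits, and hence so do the ML solutions. In particular, if the senders affinely span $\RR^n$ or a hyperplane, there are finitely many ML solutions.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:sender}, it suffices to prove the first claim. By Proposition~\ref{prop:rss}, we may fix the RSS distances, and by Proposition~\ref{prop:muzero}, we need only consider stationary points $\x^*$ with $\mu\ne0$. We show that if $h_0(\x^*)<h_S$, then $\x^*$ gives an isolated point of $V$. This is enough, since a variety has finitely many isolated points.

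A point of $V$ that is not isolated lies on an irreducible curve in $V$. As $\mu(\x^*)\neq0$, this would give a stationary curve, on which $h_T=h_T(\x^*)$ by \eqref{eq:hconst}. By Proposition~\ref{prop:curve}(c), there are $Q$ and $k$ with $\x(Q)=\s_k$, and then
\[
\rho_j(Q)=\pm\|\s_k-\s_j\|,\qquad j=1,\dotsc,m.
\]
For $j\in R$, this says that $\|\s_k-\s_j\|=\rho_j^*$, so $h_R(\s_k)=h_R(\x^*)$. Since $d_j>0$, we also have
\begin{align*}
h_T(\s_k)&=\sum_{j\in T}p_j(|\rho_j(Q)|-d_j)^2\\
&\le\sum_{j\in T}p_j(\rho_j(Q)-d_j)^2=h_T(\x^*).
\end{align*}
Hence, $h_0(\s_k)\le h_0(\x^*)<h_S$, a contradiction.
\end{proof}

The region $h_0<h_S$ is also the one that matters for the descent methods of \cite{btc}, which are initialized there in order to avoid the senders. When $\dim\A\ge n-1$, Theorem~\ref{thm:main} shows that the stationary points in this region are always isolated.

For pure TOA, we can describe the solution set more precisely.

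\begin{theorem}\label{thm:toa}
For all $p_j,d_j>0$, the set of global minimizers of \eqref{eq:ml} is either a single orbit or a subset of $\A$ with at most $2^m\binom{m+n}{n}$ points.
\end{theorem}
\begin{proof}
Here $R=\emptyset$. If some minimizer has $\mu=0$, the set is a single orbit by Proposition~\ref{prop:muzero}. Otherwise, all minimizers lie in $\A$ and, by the previous proof, give isolated points of $V$. In the variables $\x$ and $t_j=1/\rho_j$, the variety $V\subset\CC^n\times\CC^m$ is defined by
\[
t_j^2(\x-\s_j)^T(\x-\s_j)=1,\quad \sum_j(p_j-a_jt_j)(\x-\s_j)=\vec0 .
\]
These are $m$ equations of bidegree $(2,2)$ and $n$ equations of bidegree $(1,1)$. By the multihomogeneous B\'ezout theorem \cite{ms}, the number of isolated solutions is at most the coefficient of $\xi^n\eta^m$ in $(2\xi+2\eta)^m(\xi+\eta)^n$.
\end{proof}

\subsection{All Stationary Points}

At or above the level $h_S$, comparing costs no longer helps, and we use the shape of a stationary curve instead. We begin by ruling out circles.

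\begin{proposition}\label{prop:circle}
No arc of a circle consists of stationary points with $\mu\ne0$.
\end{proposition}
\begin{proof}
On such an arc, $h_0$ is constant. The RSS distances are constant by Proposition~\ref{prop:rss}, so $h_T$ is constant too. Parametrize the arc by an angle $\theta$, so that $\rho_j^2=A_j-B_j\cos(\theta-\theta_j)$ for real constants $A_j,B_j,\theta_j$. Let
\[
G(\theta)=\sum_{j\in T,\ B_j\ne0}a_j\rho_j(\theta).
\]
Expanding $h_T$ gives $2G=\sum_jp_j\rho_j^2+\const$, so $G$ is a trigonometric polynomial with period $2\pi$.

If $B_j\neq0$, then $\rho_j^2=e^{-\mathrm i\theta}g_j(e^{\mathrm i\theta})$ for a polynomial $g_j$ with $g_j(0)\ne0$. Continue these $\rho_j$ analytically, along a common path that avoids their zeros, to a half-plane where $\operatorname{Im}\theta$ is large. Since $g_j$ has a holomorphic square root near $0$, each of them satisfies $\rho_j(\theta+2\pi)=-\rho_j(\theta)$ there. Hence, $G=-G$, and $G$ vanishes identically.

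The terms of $G$ are positive on the arc, so the sum must be empty. All distances, and thus all $c_j$, are therefore constant on the arc. But then $\x=\sum_jc_j\s_j/\mu$ is constant, a contradiction.
\end{proof}

\begin{theorem}\label{thm:all}
The stationary points of $h_0$ form finitely many orbits in each of the following cases.
\begin{enumerate}
\item[(i)] The senders lie in a plane, i.e., $\dim\A\le2$.
\item[(ii)] $R\ne\emptyset$, and the affine hull of the RSS senders has codimension at most two in $\A$.
\item[(iii)] $R=\emptyset$, and no five senders are equidistant from the weighted centroid $\sum_jp_j\s_j/\sum_jp_j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that there are infinitely many orbits. By Propositions~\ref{prop:muzero} and \ref{prop:rss}, there are then infinitely many stationary points with $\mu\ne0$ and the same RSS distances. They form a semialgebraic subset of $\A$, which therefore contains a nonconstant arc $\Gamma$ that is both analytic and semialgebraic. The Zariski closure of its lift to $V$ is an irreducible curve \cite[Chs.~2 and~8]{bcr}, and so gives a stationary curve $\mathcal C$. By Proposition~\ref{prop:circle}, $\Gamma$ cannot lie both on a sphere and in an affine subspace of dimension at most two.

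In case (ii), all points of $\Gamma$ have the same projection onto the hull of the RSS senders and the same distance to it. Thus, $\Gamma$ does lie on a sphere and in such a subspace, a contradiction. This also settles (i) when $R\ne\emptyset$. From now on, let $R=\emptyset$, and scale the cost and translate the senders so that $\sum_jp_j=1$ and $\sum_jp_j\s_j=\vec0$.

\emph{Step 1: The function $q=\x^T\x$ is constant on $\mathcal C$.}
We have $\sum_jp_j\rho_j^2=q+\const$. As $h_T$ is constant, it follows that $\sum_ja_j\rho_j=q/2+\const$, and hence $\sum_jc_j\rho_j^2=q/2+\const$. On the other hand, \eqref{eq:rho} and $\mu\x=\sum_jc_j\s_j$ give $\sum_jc_j\rho_j^2=-\mu q+\sum_jc_j\|\s_j\|^2$. Therefore,
\begin{equation}\label{eq:q}
\left(\tfrac12+\mu\right)q=\sum_jc_j\|\s_j\|^2+\const .
\end{equation}
Let $Q$ be a pole of $\x$, and let $q_0$ and $\x_0$ be the constant terms in the Laurent series of $q$ and $\x$ at $Q$. The constant term of $\rho_j^2$ is $q_0-2\x_0^T\s_j+\|\s_j\|^2$, and it vanishes for $j\in J(Q)$. Hence,
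\[
\sum_jc_j\left(q_0-2\x_0^T\s_j+\|\s_j\|^2\right)
\]
is regular at $Q$. By Proposition~\ref{prop:curve}(a), so are $\sum_jc_j=\mu$ and $\sum_jc_j\s_j=\mu\x$. The right side of \eqref{eq:q} is thus regular at $Q$, and since $\mu(Q)=0$, so is $q$. Having no poles, $q$ is constant.

It follows that $\Gamma$ lies on a sphere, and therefore in no affine subspace of dimension at most two. This settles (i).

\emph{Step 2: Counting the zeros of $\mu$.}
Let $D>0$ be the sum of the orders of the poles of $\x$. At a pole \eqref{eq:pole}, apply \eqref{eq:test} with $\vec u=\vec0$ and $\vec v=\bar{\vec z}$. Since $\sum_jp_j\s_j=\vec0$, we get
\[
\mu\,\bar{\vec z}^T\x=-\sum_j\frac{a_j\,\bar{\vec z}^T\s_j}{\rho_j}.
\]
If $\bar{\vec z}^T\s_j\ne0$, then $\vec z^T\s_j\neq0$, and $\rho_j^2=-2\s_j^T\x+\const$ has a pole of order $N$. The right side thus vanishes to order at least $N/2$, and $\mu$ to order at least $3N/2$. Counted with multiplicity, $\mu$ has at least $3D/2$ zeros, and equally many poles.

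\emph{Step 3: Counting the poles of $\mu$.}
Let $\nu_k$ be the sum of the orders of the zeros of $\x-\s_k$ on $\mathcal C$, where the order of a vector is the least order of its coordinates. By Proposition~\ref{prop:curve}(b), each pole $Q$ of $\mu$ is such a zero for some $k$. There, $J(Q)=\{k\}$, and
\[
\mu(\x-\s_k)=\sum_{j\ne k}c_j(\s_j-\s_k)
\]
is regular. The order of the pole is thus at most that of the zero, and Step~2 gives
\begin{equation}\label{eq:count}
\sum_k\nu_k\ge\tfrac32D .
\end{equation}

By Step~1, for any three senders there is an affine function of $\x$ that vanishes at all three but not identically on $\Gamma$. It has at most $D$ poles on $\mathcal C$, and hence at most $D$ zeros. Any three of the $\nu_k$ therefore sum to at most $D$. If at most four were nonzero, their total would be at most $4D/3$, contradicting \eqref{eq:count}. So at least five senders are values of $\x$ on $\mathcal C$. They all satisfy $\|\s_k\|^2=q$, which settles (iii).
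\end{proof}

None of these conditions involves the measured values. In 2D, case (i) always applies. In 3D, case (ii) applies as soon as two senders provide RSS measurements.

\section{Examples}
\label{sec:examples}

\subsection{A Continuum Created by the Approximation}

The square of \cite{llao} extends to every dimension $n\ge2$. Place $m=2n$ senders at plus and minus the standard basis vectors, and take TOA measurements with $p_j=1$ and $d_j=d>n/(n-1)$. The weights of \cite{llao} are then equal, and with $q=\|\x\|^2$, the cost \eqref{eq:sq} is proportional to
\[
2n(q+1-d^2)^2+8q .
\]
Its minimizers form the whole sphere $q=d^2-1-2/n>0$.

The ML cost equals $2n(q+1+d^2)-2d\sum_i\phi_q(x_i^2)$, where
\[
\phi_q(y)=\sqrt{2(q+1)+2\sqrt{(q+1)^2-4y}} .
\]
Since $\phi_q$ is strictly concave on $[0,q]$, every minimizer has $x_1^2=\dots=x_n^2$. The origin is not a minimizer, because the Hessian there is $4(n-(n-1)d)\vec I\prec0$. Changing the signs of the coordinates thus gives at least $2^n=2^{m/2}$ ML solutions. Their number is finite by Theorem~\ref{thm:main}, but the bound in Theorem~\ref{thm:toa} cannot be replaced by a polynomial in $m$ and $n$.

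\subsection{Correlated Range Noise}

Theorem~\ref{thm:main} allows any correlation between the RSS errors. For the range errors, it allows none, and this is necessary.

\begin{proposition}\label{prop:corr}
Let $n\ge2$, and let $\s_1$ lie in the interior of the convex hull of the other senders. There are positive definite matrices $\vec P_\epsilon$, converging to a positive definite diagonal matrix as $\epsilon\to0$, with the following property. For each $0<\epsilon\le1/2$, there are positive ranges $d_j$ such that the cost $\vec r^T\vec P_\epsilon\vec r$, where $r_j=\rho_j-d_j$, has exactly one global minimizer on every ray from $\s_1$.
\end{proposition}
\begin{proof}
All sums are over $j\ge2$. Translate so that $\s_1=\vec0=\sum\lambda_j\s_j$, where $\lambda_j>0$ and $\sum\lambda_j=1$. Take $d_1=1$ and $d_j=\epsilon$ for $j\ge2$. With $\bar r=\sum\lambda_jr_j$, define
\begin{align*}
\vec r^T\vec P_\epsilon\vec r
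&=\sum\lambda_jr_j^2-r_1^2+2(r_1-\epsilon\bar r)^2\\
&=\sum\lambda_jr_j^2-2\epsilon^2\bar r^2+(r_1-2\epsilon\bar r)^2 .
\end{align*}
This form is positive definite, since $\bar r^2\le\sum\lambda_jr_j^2$ and $2\epsilon^2<1$. It is diagonal for $\epsilon=0$.

Let $u=\rho_1-\epsilon\sum\lambda_j\rho_j$. Since $\sum\lambda_j\rho_j^2-\rho_1^2$ is constant, the first line gives
\begin{align*}
\vec r^T\vec P_\epsilon\vec r&=2u+2(u-1+\epsilon^2)^2+\const\\
&=2\left(u-\tfrac12+\epsilon^2\right)^2+\const .
\end{align*}
Along each ray from the origin, $u$ starts at a nonpositive value and increases at a rate of at least $1-\epsilon$. It therefore takes the value $1/2-\epsilon^2>0$ exactly once.
\end{proof}

The computation remains valid for $\epsilon=0$. The noise is then independent, but $d_j=0$ for $j\ge2$. Thus, the assumption $d_j>0$ cannot be weakened to $d_j\ge0$.

\subsection{A Stationary Curve Through the Senders}
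\label{sec:ptolemy}

Finally, we show that stationary curves occur for valid data. Let $\s_1,\s_2,\s_3$ form an equilateral triangle on the unit circle in $\RR^2$, and let $\s_4=\vec0$. Take $R=\emptyset$, $p_j=1$, $d_1=d_2=d_3=1$, and $d_4=4$. Ptolemy's inequality gives
\[
\|\x-\s_1\|+\|\x-\s_2\|-\|\x-\s_3\|\ge0,
\]
with equality on the short arc from $\s_1$ to $\s_2$. The gradient of the left side therefore vanishes in the interior of that arc.

On the arc, let $\rho_3=-\|\x-\s_3\|$, and let the other $\rho_j$ be the true distances. Then $\sum_{j\le3}(\x-\s_j)/\rho_j=\vec0$ and $\sum_j(\x-\s_j)=4\x=d_4\x/\rho_4$, so \eqref{eq:stat} holds. Moreover,
\[
\mu=\frac1{\rho_1+\rho_2}-\frac1{\rho_1}-\frac1{\rho_2}\ne0 .
\]
Hence, $V$ contains a curve on which $\mu$ is not identically zero. Finiteness of the ML solutions is therefore not a consequence of finiteness for the polynomial system. It depends on the signs of the distances.

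\section{Conclusion}

For independent positive TOA ranges, correlated RSS measurements, and their combination, every continuum of ML solutions comes from rotations that fix the senders. Consequently, when the eigenvalue formulation of \cite{llao} finds infinitely many solutions for spanning senders, the continuum belongs to the approximation and not to the likelihood. With correlated range errors, the likelihood itself can degenerate.

The question is thereby settled for the ML solutions in every dimension, and for all stationary points in the plane. We have not settled it for stationary points with $h_0\ge h_S$ outside the cases of Theorem~\ref{thm:all}. For pure TOA, any exception would need noncoplanar senders, five of which are equidistant from the weighted centroid, and we know of no such exception.

\end{document}
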